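\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\title{On the Limits of Optimal Quantities in\\ Symmetric Transshipment Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a growing coalition of identical newsvendors with normal demands, the limit of the optimal quantity depends on whether the transportation cost exceeds a threshold. This note derives this theorem of Hezarkhani, Kubiak, and Hartman from a single pointwise limit. The proof assumes that the pairwise demand correlation is zero or tends to zero. This condition is implicit in the original proof, and we show that the theorem fails without it.
\end{abstract}

\section{Introduction}

Transshipment lets one newsvendor's leftover stock serve another's unmet demand (see \citet{Paterson2011} for a review). The resulting cooperative games have non-empty cores \citep{Slikker2005}, but their optimal quantities are given only implicitly. \citet{Dong2004} study these quantities for normal demands, and \citet{Zhang2005} does so for general demands. \citet{Fafe2026} give the optimality condition for non-identical demands under a uniform transportation cost. The main result of \citet[Theorem 5]{HKH2013} finds the limit of the optimal quantity as a coalition of identical newsvendors with normal demands grows. \citet{HKH2014} go on to treat general demands whose average has vanishing variance.

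The proof in \citet{HKH2013} rests on a sign lemma and two monotonicity theorems, which show that the limits exist. A dichotomy between the possible limits then gives their values in half of the cases, and symmetry gives the rest. This note needs none of these steps. We write the optimality condition in the standard units of the \emph{total} demand. It then tends to a linear equation for the probability that the coalition meets its demand. The limiting probability is the root of this equation truncated to $[0,1]$, and the thresholds are the costs at which the root reaches $0$ or $1$. Locating the root of a monotone function from its pointwise limit is a standard device (e.g.\ \citet[Lemma 5.10]{Vaart1998}); what we add is the choice of scale. Our comparison is with the 2013 proof, as we have seen only the abstract of \citet{HKH2014}.

Section 2 derives the optimality condition. Section 3 proves the theorem for normal demands with vanishing correlation, and shows that the correlation must vanish for it to hold. Section 4 applies the same argument to continuous demands that obey the weak law of large numbers.

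\section{Transshipment Games with Identical Agents}

We use the model and notation of \citet{HKH2013}. Each of $n$ newsvendors chooses a quantity $X_i\in\mathbb{R}$ before observing its demand $D_i$. The selling price $r$, purchasing cost $c$, and salvage value $\nu$ satisfy $\nu<c<r$. Moving a unit between two newsvendors costs $t$, where $0\le t<r-\nu$. Let
\[
g=r-c,\qquad \tilde g=c-\nu,\qquad p=r-\nu-t=g+\tilde g-t>0 .
\]
The game is \emph{over-mean} if $g>\tilde g$, and \emph{under-mean} if $g<\tilde g$. The demands have a common continuous cdf $F$ with finite mean $\mu$, and their average $\bar D_n$ has a continuous cdf $G_n$.

Write $H_i=(X_i-D_i)^+$ and $E_i=(D_i-X_i)^+$ for surplus and shortage. On its own, newsvendor $i$ earns $gX_i-(t+p)H_i$. Each transshipped unit adds $p$, and the coalition transships
\[
\min\Big(\sum_i H_i,\sum_i E_i\Big)=\sum_i H_i-\Big(\sum_i (X_i-D_i)\Big)^+
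\]
units. Its expected profit is therefore
\[
g\sum_i X_i-t\sum_i\E (X_i-D_i)^+-p\,\E\Big(\sum_i (X_i-D_i)\Big)^+ .
\]
Replacing every $X_i$ by the average quantity leaves the first and last terms unchanged and, by convexity, does not lower the middle one. So we take a common quantity $X$. The expected profit per agent is then concave, with continuous derivative $g-tF(X)-pG_n(X)$ going from $g>0$ to $-\tilde g<0$. Hence an optimal common quantity, denoted $X_n$, exists and satisfies
\begin{equation}\label{foc}
tF(X_n)+pG_n(X_n)=g .
\end{equation}

\section{Optimal Quantities for Normally Distributed Demands}

Let the demands in the game of size $n$ be jointly normal with standard deviation $\sigma>0$ and pairwise correlation $\rho_n$, where $-1/(n-1)<\rho_n\le1$. Then $\bar D_n$ is normal with standard deviation $\sigma/L_n$, where $L_n=\sqrt{n/[1+(n-1)\rho_n]}$. With $Y_n=(X_n-\mu)/\sigma$ and $\Phi$ the standard normal cdf, (\ref{foc}) reads
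\begin{equation}\label{opt}
t\,\Phi(Y_n)+p\,\Phi(L_nY_n)=g .
\end{equation}
Since $L_n^{-2}=1/n+(1-1/n)\rho_n$, we have $L_n\to\infty$ if and only if $\rho_n\to0$. Independent demands give $L_n=\sqrt n$. We now state and prove the theorem of \citet{HKH2013}.

\begin{theorem}\label{main}
Suppose that $L_n\to\infty$. Then the following limits exist and have the values shown.
\begin{center}
\begin{tabular}{ll|cc}
Game type & Cut & $\lim\Phi(Y_n)$ & $\lim\Phi(L_nY_n)$\\ \hline\hline
Over-mean & $t/2<\tilde g$ & $1/2$ & $1-(\tilde g-t/2)/p$\\
 & $t/2\ge\tilde g$ & $1-\tilde g/t$ & $1$\\ \hline
Under-mean & $t/2<g$ & $1/2$ & $(g-t/2)/p$\\
 & $t/2\ge g$ & $g/t$ & $0$
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Put $a=(g-t/2)/p=1-(\tilde g-t/2)/p$. By (\ref{opt}), $L_nY_n$ is the zero of the increasing function
\[
\Psi_n(w)=t\,\Phi(w/L_n)+p\,\Phi(w)-g ,
\]
and $\Psi_n(w)\to p\,[\Phi(w)-a]$ for each fixed $w$. So $L_nY_n$ is eventually above any $w$ with $\Phi(w)<a$, and eventually below any $w$ with $\Phi(w)>a$. As $\Phi(w)$ takes every value in $(0,1)$,
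\begin{equation}\label{clip}
\Phi(L_nY_n)\longrightarrow\min\{1,\max\{0,a\}\}.
\end{equation}

It remains to read off the table. Note that $t/2<\max\{g,\tilde g\}$, since $p>0$. Thus in the first and third rows $0<a<1$, so $L_nY_n$ has a finite limit and $Y_n\to0$. In the second row $a\ge1$, and in the fourth $a\le0$. In both $t>0$, so (\ref{opt}) and (\ref{clip}) give $\Phi(Y_n)\to(g-p)/t=1-\tilde g/t$ and $\Phi(Y_n)\to g/t$ respectively.
\end{proof}

\subsection{Interpretation of the Cut Values}

In (\ref{opt}), $\Phi(Y_n)$ is the probability that a newsvendor covers its own demand, and $\Phi(L_nY_n)$ is the probability that the coalition covers the total demand. In a large coalition, small changes of the quantity around the mean move the second probability across almost all of $(0,1)$, while the first stays near $1/2$. In the limit, the left side of (\ref{opt}) can therefore take any value from $t/2$ to $t/2+p$ at the mean. The optimal quantity tends to the mean exactly when $g$ lies in this range. The two ends of the range are the cuts $t/2=g$ and $t/2=\tilde g$.

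\subsection{The Role of Correlation}

\citet{HKH2013} allow a correlation $\rho$ and do not state the condition $L_n\to\infty$. Their proof uses it when it rules out $\lim Y_n<0$ together with a finite $\lim L_nY_n$. The next result shows that Theorem \ref{main} covers every case in which their table is true.

\begin{theorem}\label{nec}
If both limits in the table hold for an over-mean or under-mean game, then $L_n\to\infty$.
\end{theorem}

\begin{proof}
Since $g\ne\tilde g$, we have $g\neq(t+p)/2$. Hence $a\ne1/2$, and $Y_n\ne0$ by (\ref{opt}). In the first and third rows, $Y_n\to0$ while $L_nY_n\to\Phi^{-1}(a)\ne0$. In the other two, $Y_n$ is bounded while $|L_nY_n|\to\infty$. In either case $L_n=|L_nY_n|/|Y_n|\to\infty$.
\end{proof}

In particular, the only constant correlation for which the table holds is $\rho=0$. A negative constant is inadmissible for large $n$, and a positive one gives $L_n\to1/\sqrt\rho$. For example, if $\rho=1$, then $\Phi(Y_n)=g/(g+\tilde g)$ for every $n$ and $t$.

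\section{Optimal Quantities for General Demands}

The proof of Theorem \ref{main} needs little of normality: the quantiles of $\bar D_n$ can replace the points $\mu+\sigma w/L_n$. We record the resulting statement to show the reach of the argument. For threshold results on general demands, the credit belongs to \citet{HKH2014}.

\begin{theorem}\label{gen}
In the model of Section 2, let $F$ be the same for all $n$, and suppose that $\bar D_n\to\mu$ in probability. Put $\theta=F(\mu)$ and $a=(g-t\theta)/p$. Then $G_n(X_n)\to\min\{1,\max\{0,a\}\}$. Moreover,
\begin{enumerate}
\item if $t\theta<g$ and $t(1-\theta)<\tilde g$, then $X_n\to\mu$;
\item if $t\theta\ge g$, then $F(X_n)\to g/t$;
\item if $t(1-\theta)\ge\tilde g$, then $F(X_n)\to1-\tilde g/t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $v\in(0,1)$ and choose $x_n$ with $G_n(x_n)=v$. For every $\varepsilon>0$ we have $G_n(\mu-\varepsilon)\to0$ and $G_n(\mu+\varepsilon)\to1$, so $x_n\to\mu$. The function $tF+pG_n-g$ is non-decreasing and vanishes at $X_n$, and its value at $x_n$ tends to $p(v-a)$. Hence, for large $n$, we have $X_n>x_n$ and $G_n(X_n)\ge v$ if $v<a$, while $X_n<x_n$ and $G_n(X_n)\le v$ if $v>a$. This gives the limit of $G_n(X_n)$.

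The three cases are $0<a<1$, $a\le0$, and $a\ge1$. In the first, taking one $v$ on each side of $a$ places $X_n$ eventually between two sequences that tend to $\mu$. In the other two $t>0$, and (\ref{foc}) gives the limit of $F(X_n)$.
\end{proof}

\end{document}
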